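# GEPG: Minimax-Optimal Multi-Agent Policy Gradient without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods typically rely on an importance weight. When agents share an environment, this weight involves the actions and policies of the whole team. We show that the team can do without it. In geodesic extrapolation policy gradient (GEPG), each agent extends its own policy update along a Fisher–Rao geodesic and acts according to the extended policy. Polynomial interpolation then recovers the change in its gradient caused by all the simultaneous updates.

Each agent sees only its own observations, its own actions and the team return. For general smooth policies in any partially observed environment of horizon $H$, every agent reaches an $\epsilon$-stationary policy after $\tilde{\mathcal O}(H^{3/2}\epsilon^{-3})$ episodes. The bound is polylogarithmic in the number of agents and has no explicit dependence on the numbers of states, actions or parameters. For large teams we prove a lower bound that matches it up to logarithms and holds even for centralized algorithms.

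## Introduction

Cooperative multi-agent reinforcement learning (MARL) is usually trained with a coordinator or a communication network. A standard reason is non-stationarity: an agent's old data become misleading when its teammates change their policies.

This difficulty shows in the known rates. For a general smooth policy class, independent REINFORCE learners reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ episodes (Peshkin et al. 2000; Ghadimi and Lan 2013). A centralized learner can correct its old gradient estimates by importance sampling and needs only $\mathcal O(\epsilon^{-3})$ (Huang et al. 2020).

Jiang et al. (2021) asked whether decentralized agents can attain the faster rate. Their method, MDPGT, gives each agent an importance weight built from its own actions. Their problem is formulated for a shared environment, but their analysis uses trajectory laws that each depend on one agent's policy. In a shared environment, a local weight misses the teammates' updates (see Eq. 1). Chen et al. (2022) use the joint weight, which requires every agent to see all actions and hold all parameters. This leaves the following question.

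> *Can agents who know nothing about each other's observations, actions or policies learn as fast as a centralized trainer?*

We show that they can, in the minimax sense and for first-order stationarity. Specifically:

1. We construct an estimator of gradient differences that uses only local data, yet accounts for the updates of all $N$ agents. It needs neither bounded scores nor bounded importance weight variance.
2. We build GEPG on this estimator. Without messages or shared randomness, it makes every agent's gradient at most $\epsilon$ in $\tilde{\mathcal O}(H^{3/2}\epsilon^{-3})$ episodes (Theorem 1). Under gradient domination, it finds an $\epsilon$-optimal joint policy at the rate $\tilde{\mathcal O}(\epsilon^{-2})$.
3. We show that centralized algorithms also need $\tilde\Omega(H^{3/2}\epsilon^{-3})$ episodes once $N\ge\sqrt H/\epsilon$ (Theorem 2).

*Table 1: Dependence on $\epsilon$ for general smooth policies.*

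| Method | Episodes | Information about teammates |
|---|---|---|
| MBPG (Huang et al. 2020) | $\mathcal O(\epsilon^{-3})$ | centralized |
| MDPGT (Jiang et al. 2021) | $\mathcal O(\epsilon^{-3})$, separate trajectory laws | parameters, gradient trackers |
| MDNPG (Chen et al. 2022) | $\mathcal O(\epsilon^{-3})$ | actions, parameters, gradient trackers |
| Independent REINFORCE | $\mathcal O(\epsilon^{-4})$ | none |
| **GEPG** | $\tilde{\mathcal O}(\epsilon^{-3})$ | **none** |
| **Lower bound** | $\tilde\Omega(\epsilon^{-3})$ | unrestricted |

**Related Works.** In tabular Markov potential games, Mao et al. (2022) report an $\tilde{\mathcal O}(\epsilon^{-4.5})$ rate to Nash equilibrium using local momentum. Song et al. (2022) obtain $\tilde{\mathcal O}(\epsilon^{-3})$ by letting agents take turns. That argument needs each turn to gain order $\epsilon$, whereas with nonlinear policies a turn may gain only order $\epsilon^2$. Xiong and Singh (2026) reduce the communication needed for joint importance sampling, under a gap assumption. Yang and Liu (2026) remove the dependence on $N$ using an analytical model of the system. Paczolay et al. (2024) remove the weight variance assumption for one agent. Their $\Omega(\epsilon^{-3})$ bound concerns a black-box oracle and does not cover observed trajectories.

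Several ingredients have precedents.

- Extrapolation in parameter space is implicit gradient transport (Arnold et al. 2019; Cutkosky and Mehta 2020; Fatkhullin et al. 2023). It gives $\epsilon^{-3.5}$ under a Lipschitz Hessian.
- Cortez et al. (2022) interpolate in a common treatment probability to handle unknown interference.
- Large amplitude rotations and high-order differences appear in quantum gradient estimation (Mitarai et al. 2018; Gilyén et al. 2019).
- Our dyadic recursion follows Zhou et al. (2018) and Arora et al. (2023). Eq. 7 is the "improve or localize" principle of Jin et al. (2018).
- The lower bound adapts the chain function of Carmon et al. (2020).

## Preliminaries

### MARL Formulation

An episode has $H$ steps. At step $h$, agent $i\in\{1,\dots,N\}$ receives a private observation $o_h^i$, which may include its own history. It draws an action $a_h^i$ using private randomness. States and observations may depend arbitrarily on the past of the episode.

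At the end, all agents see the same, possibly random, return $\mathcal R\in[0,1]$. The environment is unknown and resets between episodes.

Agent $i$ has a private class of policy densities $\pi^i_{x^i}(a|o)$, with $x^i\in\mathbb R^{d_i}$. Write
$$x=(x^1,\dots,x^N),\qquad J(x)=\mathbb E_x[\mathcal R],\qquad J^*=\sup_x J(x),$$
and let $\nabla_iJ$ be the gradient in $x^i$.

We call a method *independent* if each agent's behavior and output depend only on its own policy class, its own observations and actions, the returns, and constants fixed in advance. During training, agents may use behavior policies outside their classes.

### Decentralized Policy Gradient

The REINFORCE estimator $\mathbf g_i(x^i)=\mathcal R\sum_h\nabla\log\pi^i_{x^i}(a^i_h|o^i_h)$ is local, and it is unbiased for $\nabla_iJ(x)$. Variance reduction also needs a cheap estimate of $\nabla_iJ(y)-\nabla_iJ(x)$ for nearby $x$ and $y$.

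The local weight is $\upsilon_i=\prod_h\pi^i_{x^i}(a_h^i|o_h^i)/\pi^i_{y^i}(a_h^i|o_h^i)$. For positive densities, a change of measure gives
$$\mathbb E_y[\mathbf g_i(y^i)-\upsilon_i\mathbf g_i(x^i)]=\nabla_iJ(y^i,y^{-i})-\nabla_iJ(x^i,y^{-i}).\tag{1}$$
The teammates' move from $x^{-i}$ to $y^{-i}$ is missing. The resulting bias can be as large as the quantity being estimated.

## Proposed Approach: GEPG

### Geodesic Extrapolation

Let $\psi_{x^i}=\sqrt{\pi^i_{x^i}(\cdot|o)}$. This is a unit vector in $L^2$ of the action space. Given $x^i$, $y^i$ and $o$, let $\omega\in[0,\pi/2]$ be the angle between $\psi_{x^i}$ and $\psi_{y^i}$. Define
$$\psi_\lambda=\frac{\sin((1-\lambda)\omega)\,\psi_{x^i}+\sin(\lambda\omega)\,\psi_{y^i}}{\sin\omega},\qquad \chi_\lambda=(1-\lambda)\nabla\psi_{x^i}+\lambda\nabla\psi_{y^i},\tag{2}$$
with $\psi_\lambda=\psi_{x^i}$ if $\omega=0$.

The curve $\psi_\lambda$ is a great circle. Hence $\psi_\lambda^2$ is a probability density for **every** real $\lambda$. It equals the old policy at $\lambda=0$ and the new policy at $\lambda=1$.

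In a *$\lambda$-episode*, every agent acts according to its own $\psi_\lambda^2$. Agent $i$ computes
$$Y^i_\lambda=\mathcal R\sum_{h=1}^H\frac{2\chi_\lambda(a^i_h|o^i_h)}{\psi_\lambda(a^i_h|o^i_h)}.\tag{3}$$
Put $Y^0_\lambda=\mathcal R$, and let $f^i(\lambda)$ be the mean of $Y^i_\lambda$ in a $\lambda$-episode. Then
$$f^0(1)-f^0(0)=J(y)-J(x),\qquad f^i(1)-f^i(0)=\nabla_iJ(y)-\nabla_iJ(x)\quad(i\ge1).$$

We will show that these functions vary on the scale $1/\|y-x\|$, whatever the value of $N$. The agents can therefore sample at large $|\lambda|$, where their updates have a visible effect, and interpolate back.

**Procedure Probe$(x,y,\rho,\alpha)$.** The inputs are a radius $\rho\le1/2$ and an accuracy $\alpha\le1$. A failure level $\zeta'$ is fixed in advance.

1. Let $q$ be the least positive integer with $24\sqrt H(q^2+1)2^{-q}\le\alpha$. Take the Chebyshev nodes $\lambda_l=\rho^{-1}\cos\frac{(2l+1)\pi}{2q+2}$, for $0\le l\le q$, with Lagrange polynomials $\ell_l$. Set $c_l=\ell_l(1)-\ell_l(0)$ and $A=\sum_l|c_l|$.
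2. For each $l$ with $c_l\ne0$, play $n_l=\lceil144A|c_l|/\alpha^2\rceil$ episodes with $\lambda=\lambda_l$. Let $\bar Y^i_l$ be the sample means. Agent $i$ forms $\sum_lc_l\bar Y^i_l$ and $\sum_lc_l\bar Y^0_l$.
3. Repeat step 2 a total of $M=\lceil8\ln((N+1)/\zeta')\rceil$ times. For each of the two estimates, keep the first repetition that is within $2\alpha/3$ of more than half of the repetitions. If there is none, keep the first. Call the results $w^i$ and $D$.

Agent $i$ uses only the blocks $x^i$ and $y^i$. The scalar $D$ is computed from the returns alone, so all agents obtain the same value.

### Algorithmic Framework

Probe requires $\|y-x\|\le\rho$, and no agent knows this joint distance. GEPG certifies it through the return: a long gradient path must increase $J$, and all agents can measure that increase.

We use units in which the constant $G$ of Assumption 1 below equals 1. In general, replace $x$ by $Gx$ and divide both tolerances by $G$.

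**Algorithm 1: GEPG**

**Input:** a starting point and tolerances $0<\theta\le\epsilon\le1$. Let $K=2^p$ be the least power of two with $K\ge2/\epsilon$. Set $\Gamma=1/(16K)$ and $\alpha=\min\{\theta/8,\Gamma\}/(p+1)$.

1. **Start an epoch** at the current point $x_0$, and set $v_0=0$. Obtain an estimate $u_0^i$ of $\nabla_iJ(x_0)$ from steps 2–3 of Probe, using accuracy $\alpha$ and the single node $\lambda=0$ with weight 1.
2. For $k=1,\dots,K$:
   - **Update.** Set $x^i_k=x^i_{k-1}+\frac12u^i_{k-1}\mathbf 1\{\|u^i_{k-1}\|>\theta/2\}$.
   - **Check the step.** For $\rho=\frac12,\frac14,\dots$ while $\rho^2>\Gamma$, run Probe$(x_{k-1},x_k,\rho,\rho^2/16)$. As soon as $D>3\rho^2/16$, start a new epoch at $x_k$.
   - **Track.** Let $2^j$ be the largest power of two dividing $k$, and let $k^-=k-2^j$. Run Probe$(x_{k^-},x_k,\frac12\sqrt{2^j/K},\alpha)$. Set $u^i_k=u^i_{k^-}+w^i$ and $v_k=v_{k^-}+D$. If $v_k>2\Gamma$, start a new epoch at $x_k$.
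3. **Select.** If all $K$ steps finish, bisect the index interval $[0,K]$. When the current interval has length $2n$, probe the endpoints of each half with radius $n/K$ and accuracy $n/(32pK^2)$. Keep the half with the smaller $D$, breaking ties to the left.
4. When one step remains, **output** its left endpoint $\tilde x$.

Every branch of the episode schedule depends only on values of $D$. The agents therefore stay synchronized.

## Theoretical Convergence

For a scalar or vector function $F$ of the action, write $\|F\|_2^2=\int\|F(a)\|^2da$.

**Assumption 1.** For every agent and observation, the map $x^i\mapsto\psi_{x^i}$ is twice continuously differentiable in $L^2$, and
$$\|\nabla\psi_{x^i}\|_2\le C_1,\qquad\|\nabla\psi_{x^i}-\nabla\psi_{y^i}\|_2\le C_2\|x^i-y^i\|.$$
Set $G^2=16H(C_1^2+C_2)$.

Jiang et al. assume $\|\nabla\log\pi\|\le C_g$ and $\|\nabla^2\log\pi\|\le C_h$. For twice continuously differentiable policies, these conditions give Assumption 1 with $C_1=C_g/2$ and $C_2=C_g^2/4+C_h/2$. Then $G^2=8H(C_g^2+C_h)$. Their assumptions on the network and on importance weights are not needed.

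### Main Results

**Theorem 1.** *Let Assumption 1 hold, let $0<\theta\le\epsilon\le G$, and let $\zeta\in(0,1/2)$. Write $\Delta\le1$ for the initial gap $J^*-J(x_{\rm init})$. GEPG is an independent method, and with probability at least $1-\zeta$ it stops after*
$$\tilde{\mathcal O}\left(\frac{G^2}{\theta^2}\Big(1+\frac{G\Delta}{\epsilon}\Big)\right)$$
*episodes, with an output satisfying*
$$\sum_{i:\ \|\nabla_iJ(\tilde x)\|>\theta}\|\nabla_iJ(\tilde x)\|^2\le\epsilon^2.\tag{4}$$
*Here $\tilde{\mathcal O}$ hides a universal constant and a fixed power of $\log(NHG/(\theta\zeta))$.*

**Corollary 1.** *Independent learners achieve each of the following with probability at least $1-\zeta$.*

- *(a) $\max_i\|\nabla_iJ(\tilde x)\|\le\epsilon$, in $\tilde{\mathcal O}(G^3\epsilon^{-3})$ episodes.*
- *(b) $\|\nabla J(\tilde x)\|\le\epsilon$, in $\tilde{\mathcal O}(NG^3\epsilon^{-3})$ episodes.*
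- *(c) $J^*-J(\tilde x)\le\epsilon$, in $\tilde{\mathcal O}(N\kappa^3G^3\epsilon^{-2})$ episodes, if $J^*-J\le\kappa\|\nabla J\|$ everywhere for a known $\kappa\ge1/G$.*

The next theorem shows that centralization cannot improve part (a) by more than logarithmic factors in the worst case.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $0<\epsilon\le c\sqrt H$ and $N\ge\sqrt H/\epsilon$. Give each agent the policy $\mathcal N(x^i,1)$, with $x^i\in\mathbb R$, so that $G=\Theta(\sqrt H)$. Consider any randomized algorithm that sees all states, chooses all actions freely, and uses at most*
$$\frac{c\,H^{3/2}\epsilon^{-3}}{\log^{9/2}(\sqrt H/\epsilon)}$$
*episodes. In some environment, its output satisfies $\max_i|\nabla_iJ|\le\epsilon$ with probability at most $1/3$.*

In particular, no general bound for a shared environment can carry a speed-up factor $N^{-1}$.

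**Remark 1 (private rewards).** In the model of Jiang et al., agent $i$ sees only its own return $\mathcal R^i$, scaled here to $[0,1]$, and the objective is the average return. Theorem 1 covers this model as follows.

Fix a rooted spanning tree of the network. After each episode, agent $i$ draws a Bernoulli$(\mathcal R^i)$ bit. It selects either this bit or a child's bit, with probabilities proportional to 1 and to the children's subtree sizes, and passes the selection upward. The root broadcasts its selection.

By induction on the tree, the broadcast bit has conditional mean $\frac1N\sum_i\mathcal R^i$. It can therefore serve as $\mathcal R$. The cost is two bits per tree edge per episode, and the number of episodes does not depend on the topology.

**Implication for Gaussian Policy.** Take $\pi^i=\mathcal N(\phi_i(o)^\top x^i,\xi^2)$ on all of $\mathbb R$, with $\|\phi_i\|\le C_f$. Direct integration gives $C_1=C_f/(2\xi)$ and $C_2=\sqrt3C_f^2/(4\xi^2)$. Thus $G^2\le11HC_f^2/\xi^2$, although the scores are unbounded.

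For per-step rewards in $[-R,R]$ and discount $\gamma<1$, rescaling the return turns Corollary 1(a) into
$$\tilde{\mathcal O}\big((RC_f/\xi)^3H^{3/2}(1-\gamma)^{-3}\epsilon^{-3}\big).$$
When $H=\tilde{\mathcal O}(1/(1-\gamma))$, this has the dependence $(1-\gamma)^{-4.5}\epsilon^{-3}$ stated by Jiang et al. Here it holds in a shared environment with unbounded actions.

## Conclusions

For per-agent stationarity in large teams, independent learning and centralized training have the same minimax sample complexity up to logarithms. Each agent makes its update visible through its behavior, so nobody needs the joint importance weight.

The method requires synchronized episodes, mini-batches, and behavior policies outside the parametric class. We have not shown that the factor $N$ in Corollary 1(b) is necessary, and we report no experiments. A natural next question is whether the same rate is possible when agents must act within their own policy classes.

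## Supplementary Materials

### Auxiliary Lemmas and Their Proofs

In this section and in the proof of Theorem 1 we take $G=1$. Thus $H(C_1^2+C_2)=1/16$.

Order the $NH$ decisions $t=(h,i)$ lexicographically. Let $\mu$ be the measure on episodes formed from the environment's kernels and the reference measures on actions. Policies $\pi_t$ then induce the law $\prod_t\pi_t(a_t|o_t)\,d\mu$. Integrating in reverse order shows that any functions $F_t$ satisfy
$$\int\prod_t|F_t(a_t|o_t)|\,d\mu\le\prod_t\sup_o\int|F_t(a|o)|\,da.\tag{5}$$
Differentiating $\|\psi_{x^i}\|_2^2=1$ gives
$$\int\psi_{x^i}\nabla\psi_{x^i}\,da=0.\tag{6}$$

**Lemma 1.** *For all $x$ and $\delta$,*
$$\nabla_iJ(x)=\mathbb E_x\Big[\mathcal R\sum_h\frac{2\nabla\psi_{x^i}(a_h^i|o_h^i)}{\psi_{x^i}(a_h^i|o_h^i)}\Big],\qquad\|\nabla J(x)\|\le\frac14,$$
$$J(x+\delta)\ge J(x)+\langle\nabla J(x),\delta\rangle-\tfrac12\|\delta\|^2.$$

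*Proof.* Let $\Psi=\prod_t\psi_t$ be the product of the square-root policies over all decisions. Then
$$J=\tfrac12+\int(\mathcal R-\tfrac12)\Psi^2d\mu.$$
Dots denote derivatives in the direction $\delta$. Assumption 1, Eq. 5 and dominated convergence justify the product rule in $L^2(\mu)$. This gives the gradient formula.

At a decision of agent $i$, we have $\|\dot\psi_t\|_2\le C_1\|\delta^i\|$ and $\|\ddot\psi_t\|_2\le C_2\|\delta^i\|^2$.

The terms of $\dot\Psi=\sum_t\dot\psi_t\prod_{s\ne t}\psi_s$ are orthogonal in $L^2(\mu)$. To see this, integrate the product of two terms backward to the later differentiated factor and apply Eq. 6. Hence $\|\dot\Psi\|^2\le HC_1^2\|\delta\|^2$. The same bound holds for any partial sum.

In $\ddot\Psi$, the terms containing some $\ddot\psi_t$ have total norm at most $HC_2\|\delta\|^2$. The remaining terms form $2\sum_tZ_t$, where
$$Z_t=\dot\psi_t\sum_{s<t}\dot\psi_s\prod_{r\ne s,t}\psi_r.$$
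The $Z_t$ are orthogonal by the same argument. For $t=(h,i)$, the bound on partial sums gives $\|Z_t\|^2\le C_1^2\|\delta^i\|^2\cdot HC_1^2\|\delta\|^2$. Therefore $\|\ddot\Psi\|\le H(C_2+2C_1^2)\|\delta\|^2$.

Since $|\mathcal R-\frac12|\le\frac12$ and $\|\Psi\|=1$, we conclude that
$$|\dot J|\le\|\dot\Psi\|\le\tfrac14\|\delta\|,\qquad|\ddot J|\le\|\dot\Psi\|^2+\|\ddot\Psi\|\le\|\delta\|^2.\qquad∎$$

The next lemma is the central estimate. Neither of its bounds involves $N$.

**Lemma 2.** *Suppose $\|y-x\|\le\rho$. For each $i\in\{0,\dots,N\}$:*

- *(a) $f^i$ extends to an entire function, with $\|f^i(z)\|\le2\sqrt H$ for complex $|z|\le2/\rho$.*
- *(b) In a $\lambda$-episode with $|\lambda|\le1/\rho$, we have $\mathbb E\|Y^i_\lambda\|^2\le1$.*

*Proof.* The segment from $x^i$ to $y^i$ maps to a curve on the unit sphere of length at most $C_1\|y^i-x^i\|$. Thus $\omega\le C_1\|y^i-x^i\|$.

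(a) When $\omega>0$, Eq. 2 can be written as $\psi_z=\cos(z\omega)\psi_{x^i}+\sin(z\omega)e$, where $e$ is a real unit vector orthogonal to $\psi_{x^i}$. For every $\omega\ge0$ we therefore have
$$1\le\|\psi_z\|_2^2=|\cos z\omega|^2+|\sin z\omega|^2=\cosh(2\omega\operatorname{Im}z)\le e^{2\omega^2|z|^2}.$$
Multiplying over all decisions gives
$$\prod_t\sup_o\|\psi_{z,t}\|_2^2\le\exp\Big(2|z|^2HC_1^2\sum_i\|y^i-x^i\|^2\Big)\le e^{|z|^2\rho^2/8}.$$

For real $z$, the definitions give
$$f^0(z)=\int\mathcal R\prod_t\psi_{z,t}^2\,d\mu,\qquad f^i(z)=\sum_h\int2\mathcal R\,\chi_{z,(h,i)}\,\psi_{z,(h,i)}\prod_{t\ne(h,i)}\psi_{z,t}^2\,d\mu.$$
The integrands are entire in $z$, and $\|\chi_z\|_2\le C_1+|z|\rho C_2$. By Eq. 5 and Cauchy–Schwarz, their $L^1$ norms are locally bounded in $z$. Cauchy's formula and Fubini's theorem then show that the integrals are entire.

For $|z|\le2/\rho$, the same estimates give $|f^0(z)|\le e^{1/2}$ and
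$$\|f^i(z)\|\le2H(C_1+2C_2)e^{1/2}\le\big(\tfrac12\sqrt H+\tfrac14\big)e^{1/2}\le2\sqrt H.$$

(b) The case $i=0$ is immediate. For $i\ge1$, let $s_h$ be the $h$-th summand in Eq. 3. Given the past, its second moment is at most $4\|\chi_\lambda\|_2^2\le4(C_1+C_2)^2$. By Eq. 6, its conditional mean is
$$2\int\psi_\lambda\chi_\lambda=2\int(\psi_\lambda-\psi_{x^i})\nabla\psi_{x^i}+2\lambda\int\psi_\lambda(\nabla\psi_{y^i}-\nabla\psi_{x^i}).$$
Since $\|\psi_\lambda-\psi_{x^i}\|_2\le|\lambda|\omega\le C_1$, this mean has norm at most $2(C_1^2+C_2)$. Splitting $\sum_hs_h$ into a martingale and its drift gives
$$\big(\mathbb E\|Y^i_\lambda\|^2\big)^{1/2}\le2\sqrt H(C_1+C_2)+2H(C_1^2+C_2)\le\tfrac12+\tfrac18+\tfrac18<1.\qquad∎$$

**Lemma 3.** *Probe$(x,y,\rho,\alpha)$ uses $\tilde{\mathcal O}(1+\rho^2/\alpha^2)$ episodes. If $\|y-x\|\le\rho\le1/2$, then with probability at least $1-\zeta'$,*
$$|D-(J(y)-J(x))|\le\alpha,\qquad\|w^i-(\nabla_iJ(y)-\nabla_iJ(x))\|\le\alpha\quad\text{for all }i.$$
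*The initial estimates $u_0^i$ have the same accuracy and confidence, and cost $\tilde{\mathcal O}(\alpha^{-2})$ episodes.*

*Proof.* Put $\Lambda=1/\rho\ge2$. We use two classical facts on $[-\Lambda,\Lambda]$ (Rivlin 1990).

- The Chebyshev nodes satisfy $\sum_l|\ell_l|\le1+\frac2\pi\ln(q+1)\le2q$.
- A polynomial $P$ of degree at most $q$ satisfies Bernstein's inequality, $|P'(t)|\le q\|P\|_\infty/\sqrt{\Lambda^2-t^2}$.

Applying them to $P=\sum_l\operatorname{sign}(c_l)\ell_l$ gives
$$A=P(1)-P(0)\le4q^2\rho.$$
The number of episodes is at most $M(144A^2/\alpha^2+q+1)$. Since $q=\mathcal O(\log(2H/\alpha))$, this proves the cost bound.

*Bias.* By Lemma 2(a) and Cauchy's estimates, the Taylor polynomial of $f^i$ of degree $q$ has error at most $2\sqrt H\,2^{-q}$ on $[-\Lambda,\Lambda]$. The weights $c_l$ are exact for this polynomial. Hence
$$\Big\|\sum_lc_lf^i(\lambda_l)-\big(f^i(1)-f^i(0)\big)\Big\|\le(A+2)\,2\sqrt H\,2^{-q}\le\alpha/6.$$

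*Noise.* By Lemma 2(b), one repetition has variance at most $\sum_lc_l^2/n_l\le\alpha^2/144$. By Chebyshev's inequality, it is within $\alpha/3$ of the target with probability at least $3/4$.

*Selection.* This is the boosting argument of Nemirovski and Yudin (1983). By Hoeffding's inequality, more than half of the repetitions are within $\alpha/3$ of the target, except with probability $e^{-M/8}$. Each of these passes the selection rule. Any repetition that passes is within $2\alpha/3$ of one of them, and so within $\alpha$ of the target. A union bound covers all $N+1$ estimates.

For $u_0^i$, the same argument applies with $A=1$ and no bias. ∎

**Lemma 4.** *Suppose $\|u^i-\nabla_iJ(x)\|\le\theta/8$ for all $i$. Let $\delta^i=\frac12u^i\mathbf 1\{\|u^i\|>\theta/2\}$. Then*
$$\|\delta\|\le\tfrac12,\qquad J(x+\delta)-J(x)\ge\|\delta\|^2,\qquad\sum_{i:\ \|\nabla_iJ(x)\|>\theta}\|\nabla_iJ(x)\|^2\le\tfrac{25}4\|\delta\|^2.$$

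*Proof.* If agent $i$ moves, then $\|\nabla_iJ-2\delta^i\|\le\|\delta^i\|/2$. Consequently,
$$\langle\nabla_iJ,\delta^i\rangle\ge\tfrac32\|\delta^i\|^2,\qquad\tfrac32\|\delta^i\|\le\|\nabla_iJ\|\le\tfrac52\|\delta^i\|.$$
If it does not move, then $\|\nabla_iJ\|\le5\theta/8$. Sum over the agents and apply Lemma 1. ∎

### Proof of Theorem 1

Call an estimate *accurate* if it meets the error bounds of Lemma 3. We show that, as long as all earlier estimates are accurate, the next call to Probe has a valid radius.

**The invariant.** At the start of iteration $k$ of an epoch, we claim that
$$\|u^i_t-\nabla_iJ(x_t)\|\le\theta/8\quad\text{for all }i\text{ and }t<k,\qquad J(x_{k-1})-J(x_0)\le3\Gamma.$$
This holds for $k=1$. Assume it for $k$. Lemma 4 applies to the first $k$ steps, so $J$ does not decrease along them. For $0\le a<b\le k$, Cauchy–Schwarz gives
$$\|x_b-x_a\|^2\le(b-a)\sum_{t=a+1}^b\|x_t-x_{t-1}\|^2\le(b-a)\big(J(x_b)-J(x_a)\big).\tag{7}$$

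**Checking the step.** The first radius, $1/2$, is valid by Lemma 4. At a valid radius $\rho$ there are two cases.

- If $D>3\rho^2/16$, the step has gained more than $\rho^2/8>\Gamma/8$, and the epoch ends.
- Otherwise the step has gained at most $\rho^2/4$. Its length is then at most $\rho/2$, so the next radius is valid.

If all checks pass, the step has gained at most $\Gamma$. Thus $J(x_k)-J(x_0)\le4\Gamma$.

**Tracking.** Eq. 7 now gives $\|x_k-x_{k^-}\|^2\le2^j\cdot4\Gamma=2^j/(4K)$. The tracking radius is therefore valid.

The map $k\mapsto k^-$ removes one nonzero binary digit. Hence $u_k^i$ and $v_k$ are each sums of at most $p+1$ estimates, whose targets telescope. It follows that
$$\|u^i_k-\nabla_iJ(x_k)\|\le\theta/8,\qquad|v_k-(J(x_k)-J(x_0))|\le\Gamma.$$
If $v_k>2\Gamma$, the epoch ends with a gain above $\Gamma$. Otherwise its gain so far is at most $3\Gamma$, and the invariant holds for $k+1$.

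**Selection.** Suppose an epoch completes all $K$ steps. Its average gain per step is at most $3/(16K^2)$. We claim that each of the $p$ bisections raises the average by at most $1/(16pK^2)$. The average then never exceeds $1/(4K^2)$.

Consider an interval of length $2n$ with average gain at most $1/(4K^2)$. Each half gains at most $n/(2K^2)$. By Eq. 7, its endpoints are within $n/K\le1/2$ of each other, so the radius is valid. The chosen half gains at most $2n/(32pK^2)$ more than the smaller of the two gains. This proves the claim.

The last remaining step gains at most $1/(4K^2)$, so its length is at most $1/(2K)$. By Lemma 4, the left side of Eq. 4 is at most $25/(16K^2)\le\epsilon^2$.

**Number of episodes.** Every epoch except the last gains at least $\Gamma/8$. There are therefore at most $1+128K\Delta$ epochs. By Lemma 3, the costs within one epoch are as follows.

- Initialization costs $\tilde{\mathcal O}(\alpha^{-2})$.
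- The step checks cost $K\cdot\tilde{\mathcal O}(1/\Gamma)=\tilde{\mathcal O}(K^2)$.
- Tracking costs $\sum_{j=0}^p(K/2^j)\,\tilde{\mathcal O}\big(1+2^j/(K\alpha^2)\big)=\tilde{\mathcal O}(K+\alpha^{-2})$.
- Selection costs $\tilde{\mathcal O}(K^2)$.

Since $K<4/\epsilon\le4/\theta$, each of these is $\tilde{\mathcal O}(\theta^{-2})$. The total is $\tilde{\mathcal O}(\theta^{-2}(1+\Delta/\epsilon))$.

**Probability.** Because $\Delta\le1$, there is a known bound $Q=\mathcal O(K^2\log K)$ on the number of calls up to and including the first inaccurate one. Each of these calls has a valid radius and uses fresh episodes. It therefore fails with conditional probability at most $\zeta'$. Taking $\zeta'=\zeta/Q$ and undoing the rescaling completes the proof. ∎

### Proof of Corollary 1

For (a), take $\theta=\epsilon$. A single agent with gradient norm above $\epsilon$ would violate Eq. 4.

For (b), take $\theta=\epsilon/\sqrt N$. Then Eq. 4 gives $\|\nabla J\|^2\le2\epsilon^2$. Replace $\epsilon$ by $\epsilon/\sqrt2$.

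For (c), run stages $s=0,\dots,\lceil\log_2(1/\epsilon)\rceil$, each starting from the previous output. Stage $s$ uses $\epsilon_s=2^{-s}/(4\kappa)$ and $\theta_s=\epsilon_s/\sqrt N$. If it starts with gap at most $2^{-s}$, it ends with gap at most $\sqrt2\kappa\epsilon_s\le2^{-s-1}$. By Theorem 1, it costs $\tilde{\mathcal O}(N\kappa^3G^34^s)$ episodes. Sum over the stages, dividing $\zeta$ equally among them. ∎

### Proof of Theorem 2

**Construction.** Let $m$ be the least odd integer with $m\ge72\ln(\sqrt H/\epsilon)$. Set
$$T=\Big\lfloor\frac{\sqrt H}{8000\,m^{3/2}\epsilon}\Big\rfloor,\qquad\sigma=\frac1{300\sqrt m}.$$
For small enough $c$ we have $T\ge10$. Form $T$ disjoint groups of $m$ agents, which is possible since $mT\le N$. The remaining agents have no effect.

The state records the running sums of the actions. Let $\bar a^i$ be agent $i$'s average action over the episode. The environment has hidden phases $\varphi^i$, drawn once, independently and uniformly from $[0,2\pi)$. Define
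$$\vartheta^i=\sigma\sqrt H\,\bar a^i+\varphi^i,\qquad z_j=\operatorname{median}\{\cos\vartheta^i:i\text{ in group }j\},\qquad z_0=1.$$
Let $\Phi$ equal 0 below $0.5$, equal 1 above $0.6$, and be linear in between. Put
$$F_j=\Phi(z_{j-1})(1+z_j)-\Phi(-z_{j-1})(1-z_j),\qquad F=\sum_{j=1}^TF_j.$$
The return is Bernoulli with mean $\frac12+\frac F{8T}$. Since $|F_j|\le2$, this mean lies in $[\frac14,\frac34]$.

Wherever the derivative exists, $0\le\partial F/\partial z_j\le21$. Moreover, $\partial F/\partial z_j\ge1$ when $|z_{j-1}|\ge0.6$.

**Stationary points lie at the end of the chain.** Fix $x$, and let $\bar\vartheta^i$ and $\bar z_j$ be the values obtained when $\bar a=x$. Under the policy $x$, the differences $\vartheta^i-\bar\vartheta^i$ are independent $\mathcal N(0,\sigma^2)$ variables.

Suppose $|\bar z_T|<0.7$. Let $j$ be the first index with $|\bar z_j|<0.7$. For agents in group $j$ with $|\cos\bar\vartheta^i|\le0.8$, set $e^i=-\operatorname{sign}(\sin\bar\vartheta^i)$. Set all other $e^i$ to zero.

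Let $E$ be the event that $|\vartheta^i-\bar\vartheta^i|\le0.05$ throughout groups $j-1$ and $j$. Chebyshev's inequality gives $\Pr(E^c)\le800m\sigma^2<0.01$.

On $E$ we have $|z_{j-1}|\ge0.65$ and $|z_j|\le0.75$. The almost surely unique agent attaining the median $z_j$ thus has $|\cos\bar\vartheta^i|\le0.8$, and so $-e^i\sin\vartheta^i\ge0.55$. The derivative of $F$ with respect to $\vartheta$ in the direction $e$ is therefore at least $0.55$ on $E$. It is at least $-21$ almost surely, so its mean exceeds $1/3$.

Since $F$ is Lipschitz, we may differentiate under the expectation. The direction $e$ has at most $m$ nonzero entries, so
$$\max_i|\nabla_iJ(x)|\ge\frac{\sigma\sqrt H}{24mT}>\epsilon.$$
A successful output must therefore have $|\bar z_T|\ge0.7$.

**Most links take order $T^2$ episodes.** An episode amounts to a query $\bar a$ and a Bernoulli answer, because the states reveal nothing else. Count the output as one further query.

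Let $b=\lfloor T^2/24\rfloor$, and suppose there are $n\le bT/2$ queries. Let $t_j$ be the index of the first query with $|z_l|\ge1/2$ for some $l\ge j$, or $\infty$ if there is none. Thus $1=t_0\le t_1\le\dots\le t_T$. Define
$$B_j=\{t_j\le n\ \text{ and }\ t_j\le t_{j-1}+b\}.$$

We compare the true experiment with two others, which have the same distribution of phases.

- In $Q_j$, the answers use $\sum_{l<j}F_l$ in place of $F$.
- In $P_j$, the answers use this sum, with $F_j$ added at the queries $t_{j-1}\le t<t_{j-1}+b$.

Before $t_j$, every $F_l$ with $l>j$ vanishes. Before $t_{j-1}$, so does $F_j$. Hence $P_j$ agrees with the true experiment on all answers before $\min\{t_j,t_{j-1}+b\}$. These answers, the phases and the algorithm's random seed determine $B_j$. It follows that $\Pr(B_j)=P_j(B_j)$.

The answer means under $P_j$ and $Q_j$ differ at no more than $b$ queries, each time by at most $1/(4T)$. Each such query contributes at most $(4T)^{-2}/(3/16)=1/(3T^2)$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give
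$$P_j(B_j)\le Q_j(B_j)+\sqrt{b/(6T^2)}\le Q_j(B_j)+\tfrac1{12}.$$

Under $Q_j$, the queries are independent of the phases in groups $j,\dots,T$. In these groups, each cosine is at least $1/2$ with probability $1/3$, and at most $-1/2$ with probability $1/3$. Hoeffding's inequality and a union bound give
$$Q_j(B_j)\le2nTe^{-m/18}\le\tfrac1{12},$$
where we used $n\le T^3/48$ and $m\ge72\ln T$. Thus $\Pr(B_j)\le1/6$.

**Conclusion.** Success implies $t_T\le n\le bT/2$. In that case fewer than $T/2$ of the gaps $t_j-t_{j-1}$ exceed $b$, so more than $T/2$ of the events $B_j$ occur. By Markov's inequality, this has probability at most $1/3$.

The same bound then holds for some fixed choice of phases. Finally,
$$bT/2-1=\Omega(T^3)=\Omega\Big(H^{3/2}\epsilon^{-3}\big/\log^{9/2}(\sqrt H/\epsilon)\Big),$$
which is the stated number of episodes. ∎
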